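# Sharp Bounds on the Cost of Monotone Frequency Recovery in Linearized Multi-Area Power Systems with Exhausted Reserves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier-based safety correctors return an out-of-band frequency to its safe band monotonically. This paper determines, up to constants, how much time monotonicity can cost. We study the linearized swing model started from a common under-frequency. We assume that $n$ areas have no upward headroom, that the other areas can supply the missing power, and that downward limits do not bind. If frequency may first dip by a fixed fraction of the initial violation, the minimum recovery time has order $\sqrt H+J$ on every network, where $H$ and $J$ come from two static power flows. A closed-form distributed corrector recovers monotonically within a factor $O(\sqrt{\min\{n,\log(1+\kappa)\}})$ of this optimum, where $\kappa$ is the ratio of total to smallest inertia among the $n$ areas. Explicit networks show that no monotone controller, even a centralized one, improves the order of this factor. For at most $N$ identical areas, the worst-case factor is $\Theta(\sqrt{\log N})$. A dip of relative depth $\epsilon\in(0,1]$ permits recovery in time $2\sqrt{H(2+\ln(1+1/\epsilon))}+J$, and the leading constant 2 is optimal in the worst case as $\epsilon\to0$.

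*Key words:* Frequency recovery, transient frequency safety, capacity constraints, performance limits.

## 1 Introduction

After a severe power deficit, the frequency of an interconnection may settle below its safe band. By then many control areas have typically used all their reserves. Such areas can be accelerated only through their tie-lines, so the speed of recovery is set by the network as well as by the controller.

Control barrier functions (CBFs) are a standard tool for frequency safety. Zhang and Cortés [1] obtained monotone return to the band, with a rate estimate, at buses whose control input is unconstrained. Mo and Liu [2] combined a CBF corrector with feedback optimization and generation limits. They ask that frequency re-enter the band as quickly as possible. Their Theorem 3 states monotone re-entry in finite time, provided that the corrector remains feasible, and they leave a bound on that time open.

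Other treatments of capacity limits address asymptotic convergence [3], invariant sets [4], or the size of the violations caused by saturation [5]. To our knowledge, none bounds the re-entry time when areas sit at their limits, or asks whether monotone recovery is compatible with fast recovery. The answer is not evident from related problems. For the uniform one-dimensional wave equation, requiring nonnegative controls does not lengthen the minimal transfer between positive constant states [6]. For nonminimum-phase plants, by contrast, small undershoot forces long settling times [7].

This paper answers both questions for the model of [2], under the conditions of Section 2: a common initial under-frequency, supporting areas with enough capacity, and non-binding downward limits. The contributions are as follows.

(1) A Lipschitz distributed corrector recovers monotonically with an explicit time bound (Theorem 1). It works even when limited areas have zero headroom, in which case the feasibility assumption of [2] fails. The proof rests on a Hardy inequality for monotone trajectories.

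(2) When the limited areas have zero headroom and a dip of fixed relative depth is allowed, the minimum recovery time is determined up to constants on every network (Theorems 2 and 3). The fast schedule begins by *reducing* generation during the under-frequency.

(3) In the same setting, the worst-case cost of monotonicity is determined up to constants, jointly in the number of areas, their inertia spread and the permitted dip (Theorems 4 and 5). The corrector of (1) attains the optimal order for monotone recovery.

Section 2 formulates the problem, and Section 3 proves the network inequalities. Section 4 gives the two recovery methods, and Section 5 analyzes them. Section 6 constructs the extremal networks. Section 7 concludes.

*Notations:* $\mathbf 1$ is the all-ones vector and $a_+=\max\{a,0\}$. Vector inequalities are componentwise. The complementary error function is $\operatorname{erfc}$. Unless stated otherwise, constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on the band and the initial frequency.

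## 2 Problem Formulation

### 2.1 Power Network Model

Let $\mathcal N$ be a set of $N$ areas joined by a connected graph of tie-lines with weights $B_{ij}=B_{ji}>0$. Put $B_{ij}=0$ for non-adjacent areas. The Laplacian is $(Lu)_i=\sum_jB_{ij}(u_i-u_j)$, and $b_i=\sum_jB_{ij}$. The model of [2] is

$$
M_i\dot w_i=-D_iw_i+P_{g,i}-d_i-P_{t,i},\qquad \dot P_{t,i}=(Lw)_i. \tag{1}
$$

Here $w_i$ is the frequency deviation, $P_{g,i}$ the generation, $d_i$ the constant net load and $P_{t,i}$ the net tie-line export. The inertia $M_i$ and damping $D_i$ are positive.

All areas share the band $[\underline w,\overline w]$ with $\underline w<0<\overline w$. Initially $w(0)=w_0\mathbf 1$ with $w_0<\underline w$, and the initial angles are arbitrary. Define

$$
\delta=\underline w-w_0,\qquad K=\frac{\overline w-w_0}{\delta}>1,\qquad \nu=\frac{w_0}{\underline w}>1 .
$$

The recovery experiment of [2] starts at 49.8 Hz with the band $[49.9,50.1]$ Hz, so it has $K=3$ and $\nu=2$.

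The output that balances area $i$ at time zero is $P_i^0=d_i+D_iw_0+P_{t,i}(0)$. Its *headroom* is $r_i=\overline P_{g,i}-P_i^0$, where $\overline P_{g,i}$ is the upper capacity limit.

**Assumption 1.** The areas are partitioned into $n\ge1$ *limited* areas $\mathcal S$ and a nonempty set of *supporting* areas $\mathcal R$. Each limited area has $r_i\ge0$ and must obey $P_{g,i}\le\overline P_{g,i}$. No other capacity limit binds.

This assumption holds throughout. We call the network *exhausted* if $r_i=0$ for all $i\in\mathcal S$. Our lower bounds remain valid under any additional capacity limits. Our upper bounds use only finite generation ranges.

**Remark 1.** Exhausted networks arise naturally under the corrector of [2]. At a steady state with frequency $w_0$, its barrier condition requests at least $P_i^0+\beta_iM_i\delta$, where $\beta_i>0$ is the barrier gain. Its closed-form law [2, eq. (25)] can then output $P_i^0$ only if $P_i^0=\overline P_{g,i}$. Thus every area has zero headroom. If some areas now obtain new capacity or shed load, they form $\mathcal R$ and the others remain exhausted.

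### 2.2 Control Targets

Set $v=(w-w_0\mathbf 1)/\delta$ and $x(t)=\int_0^tv$. By (1), the capacity constraint reads

$$
\frac{P_{g,i}-P_i^0}{\delta}=M_i\ddot x_i+D_i\dot x_i+(Lx)_i\le\frac{r_i}{\delta},\qquad i\in\mathcal S. \tag{2}
$$

The equality in (2) also holds on $\mathcal R$. The safe band becomes $1\le v_i\le K$.

**Definition 1.** Let $\epsilon\in[0,1]$. An *$\epsilon$-recovery of duration $T$* is a locally Lipschitz function $v:[0,\infty)\to\mathbb R^N$ with $v(0)=0$ such that:

- *(i) Capacity:* (2) holds almost everywhere.
- *(ii) Excursion:* $-\epsilon\le v_i(t)\le K$ for all $i\in\mathcal N$ and $t\ge0$.
- *(iii) Re-entry:* $v_i(t)\ge1$ for all $i\in\mathcal N$ and $t\ge T$.

Let $T(\epsilon)$ be the infimum of these durations. Let $T_{\rm mon}$ be the infimum over recoveries in which every $v_i$ is nondecreasing.

The definition places no restriction on information or communication. Clearly

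$$
T(1)\le T(\epsilon)\le T(0)\le T_{\rm mon}.
$$

A trajectory that is monotone only until it enters the band, and then stays there as in [1,2], is a $0$-recovery. Lower bounds on $T(0)$ therefore cover that notion too.

## 3 Preliminaries

### 3.1 The Grounded Laplacian

Let $L_{\mathcal S}$ be the principal submatrix of $L$ indexed by $\mathcal S$. It is positive definite. Its inverse $G$ satisfies $0\le G_{ij}=G_{ji}\le G_{jj}$ by the maximum principle [8, Ch. 2]. Also $1=(L_{\mathcal S}G)_{jj}\le b_jG_{jj}$.

**Lemma 1.** *If $u\in\mathbb R^N$ is nonnegative on $\mathcal R$, then $u_i\ge\sum_{j\in\mathcal S}G_{ij}(Lu)_j$ for $i\in\mathcal S$. Equality holds if $u$ vanishes on $\mathcal R$.*

*Proof:* The off-diagonal entries of $L$ are nonpositive. Hence $(Lu)_{\mathcal S}\le L_{\mathcal S}u_{\mathcal S}$, with equality in the second case. Multiply by $G\ge0$. ∎

For $i\in\mathcal S$, define

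$$
H_i=\sum_{j\in\mathcal S}G_{ij}M_j,\qquad J_i=\sum_{j\in\mathcal S}G_{ij}D_j,
$$

and set $H_i=J_i=0$ on $\mathcal R$. These are the angles of two DC power flows with injections $M_j$ and $D_j$. Let $H=\max_iH_i$ and $J=\max_iJ_i$. Finally, put

$$
M_{\mathcal S}=\sum_{j\in\mathcal S}M_j,\qquad
\kappa=\frac{M_{\mathcal S}}{\min_{j\in\mathcal S}M_j},\qquad
\Lambda=\min\Big\{n,\ \tfrac{13}{3}(4+\ln\kappa)\Big\}.
$$

### 3.2 Inequalities for Monotone Trajectories

The next lemma holds however the trajectory is generated. It is the source of the logarithm in $\Lambda$.

**Lemma 2.** *Let $y:[0,\infty)\to[0,1]^N$ be continuously differentiable and componentwise nondecreasing, with $y(0)=0$. Suppose $z=-Ly$ is nonnegative on $\mathcal S$ at all times. For $j\in\mathcal S$, put $\mu_j=\int_0^\infty z_j\dot y_j\,dt$. Then:*

*(a) $2\mu_j\le1/G_{jj}\le b_j$.*

*(b) If also $y(t)\to\mathbf 1$, then every $f\in\mathbb R^N$ that vanishes on $\mathcal R$ satisfies*

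$$
\sum_{j\in\mathcal S}\mu_jf_j^2\le\tfrac{13}{3}\,f^\top Lf. \tag{3}
$$

*Proof:* Lemma 1 with $u=\mathbf 1-y$ gives $G_{jj}z_j\le1-y_j$. Multiplying by $\dot y_j$ and integrating proves (a).

For (b), since $z_j\dot y_j\ge0$, we have $\mu_j\le\sum_kB_{jk}I_{jk}$, where

$$
I_{jk}=\int_0^\infty(y_k-y_j)(1+2y_j)\dot y_j\,dt .
$$

Fix a line $(j,k)$ and write $\Delta=y_k-y_j$ and $a=(y_j+y_k)/2$. The integrand equals

$$
\Delta(1+2a-\Delta)\Big(\dot a-\frac{\dot\Delta}{2}\Big)
=\Big((1+2a)\Delta-\frac{\Delta^2}{2}\Big)\dot a
+\frac{d}{dt}\Big(\frac{\Delta^3}{6}-\frac{(1+2a)\Delta^2}{4}\Big).
$$

The last term integrates to zero, because $\Delta$ vanishes at $0$ and at infinity. Exchanging $j$ and $k$ changes the sign of $\Delta$. Therefore

$$
f_j^2I_{jk}+f_k^2I_{kj}
=\int_0^\infty\Big[(f_j^2-f_k^2)(1+2a)\Delta-\tfrac12(f_j^2+f_k^2)\Delta^2\Big]\dot a\,dt .
$$

With $X=(f_j+f_k)\Delta$, the bracket is at most

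$$
(f_j-f_k)(1+2a)X-\tfrac14X^2\le(f_j-f_k)^2(1+2a)^2 .
$$

Now use $\dot a\ge0$ and $\int_0^1(1+2a)^2da=13/3$. Multiplying by $B_{jk}$ and summing over lines gives (3). ∎

We apply (3) to a truncated square root of the Green function. This kind of test function is familiar from optimal Hardy inequalities on graphs [9].

**Lemma 3.** *Under the hypotheses of Lemma 2(b), every $i\in\mathcal S$ satisfies*

$$
\sum_{j\in\mathcal S}G_{ij}\sqrt{2M_j\mu_j}\le\sqrt{\Lambda H_i}. \tag{4}
$$

*Proof:* By Lemma 2(a) and $G_{ij}\le G_{jj}$, the $j$th term is at most $\sqrt{G_{ij}M_j}$. The Cauchy–Schwarz inequality then bounds the sum by $\sqrt{nH_i}$.

For the logarithmic bound, put $g_j=G_{ij}$ on $\mathcal S$ and $g_j=0$ on $\mathcal R$. Let $g_*=H_i/M_{\mathcal S}$. Since $M_ig_i\le H_i\le M_{\mathcal S}g_i$, we have $g_*\le g_i\le\kappa g_*$. For $a\ge0$, define

$$
F(a)=\frac{a}{\sqrt{\max\{a,g_*\}}},\qquad Q(a)=\int_0^aF'(\xi)^2d\xi,
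$$

and take $f_j=F(g_j)$. By Cauchy–Schwarz, $(F(a)-F(a'))^2\le(a-a')(Q(a)-Q(a'))$. Moreover, $Q(0)=0$, and on $\mathcal S$ the vector $Lg$ is the $i$th unit vector. Summing over lines yields

$$
f^\top Lf\le\sum_jQ(g_j)(Lg)_j=Q(g_i)=1+\tfrac14\ln\frac{g_i}{g_*}\le1+\tfrac14\ln\kappa .
$$

Since $g_j\le f_j\sqrt{g_j+g_*}$, Cauchy–Schwarz and (3) give

$$
\Big(\sum_{j\in\mathcal S}g_j\sqrt{2M_j\mu_j}\Big)^2
\le2\sum_{j\in\mathcal S}M_j(g_j+g_*)\sum_{j\in\mathcal S}\mu_jf_j^2
\le4H_i\cdot\tfrac{13}{3}\big(1+\tfrac14\ln\kappa\big).
$$

This proves (4). ∎

## 4 Frequency Recovery Methods

### 4.1 Monotone Corrector Design

An exhausted area cannot promise a fixed rate of rise. It can, however, avoid overtaking the weighted mean frequency of its neighbors. Its import then never decreases, so it is never forced to slow down. We use that mean as a moving barrier. For gains $\sigma,\beta>0$, set

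$$
P_{g,i}=
\begin{cases}
\min\Big\{\overline P_{g,i},\ D_iw_i+d_i+P_{t,i}+\sigma\sum_jB_{ij}(w_j-w_i)\Big\},& i\in\mathcal S,\\[4pt]
D_iw_i+d_i+P_{t,i}-\beta M_iw_i,& i\in\mathcal R.
\end{cases} \tag{5}
$$

**Remark 2.** The cancellation of $D_iw_i+d_i+P_{t,i}$ and the clipping at capacity follow [2]. The only additional measurements are the neighbors' frequencies. Law (5) is meant for the recovery phase: it restores nominal frequency, but not the tie-line schedule.

### 4.2 Dip Schedule Design

The second method first lowers the frequency of the limited areas by graded amounts. This sets up imports into all of them at once, which then grow exponentially. The idea resembles the speeding up of fronts in unstable media by shallow initial tails [10].

For $\epsilon\in(0,1]$, define

$$
\lambda=2+\ln(1+1/\epsilon),\qquad \tau=\sqrt{H/\lambda},\qquad m_i=H_i/\tau+J_i,
$$

$$
v_i^*(t)=
\begin{cases}
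-\epsilon\,(1-e^{-m_i/\tau})\,\dfrac{t}{2\tau},&0\le t\le2\tau,\\[6pt]
\min\big\{1,\ \epsilon\,(e^{(t-2\tau-m_i)/\tau}-1)\big\},&t\ge2\tau.
\end{cases} \tag{6}
$$

Area $i$ follows this schedule by applying $P_{g,i}=D_iw_i+d_i+P_{t,i}+\delta M_i\dot v_i^*$. It needs a common starting time and the precomputed numbers $\tau$ and $m_i$.

### 4.3 Closed-Loop System

Under (5), put $y=\mathbf 1-w/w_0$, $z=-Ly$ and $Z(t)=\int_0^tz$. Then $P_{t,i}=P_{t,i}(0)-|w_0|Z_i$, and

$$
\begin{aligned}
M_i\dot y_i&=\min\{p_i,\sigma z_i\},\quad p_i=\frac{r_i}{|w_0|}+Z_i-D_iy_i, && i\in\mathcal S,\\
\dot y_i&=\beta(1-y_i), && i\in\mathcal R.
\end{aligned} \tag{7}
$$

The vector field is globally Lipschitz in $(y,Z)$. The solution from $(0,0)$ is therefore unique, complete and continuously differentiable.

## 5 Performance Analysis

### 5.1 Monotone Recovery

**Theorem 1.** *Under Assumption 1, the corrector (5) has the following properties.*

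*(1.a) Every $w_i$ is nondecreasing and converges to $0$.*

*(1.b) Area $i$ is in the safe band for all*

$$
t\ge\nu\Big(\sqrt{\Lambda H_i}+J_i+\frac{H_i}{\sigma}+\frac1\beta\Big). \tag{8}
$$

*In particular, $T_{\rm mon}\le\nu(\sqrt{\Lambda H}+J)$.*

*(1.c) With $c_j=\sqrt{M_jb_j}+D_j+M_j/\sigma$, the outputs satisfy*

$$
\begin{aligned}
P_i^0-|w_0|c_i&\le P_{g,i}\le\overline P_{g,i}, && i\in\mathcal S,\\
P_i^0&\le P_{g,i}\le P_i^0+|w_0|\Big(\beta M_i+D_i+\sum_{j\in\mathcal S}c_j\Big), && i\in\mathcal R.
\end{aligned}
$$

*Proof:* We first prove monotonicity. Replace the minimum in (7) by its positive part, so that all $y_j$ are nondecreasing. Let $i\in\mathcal S$. Whenever $z_i<0$, we have $\dot y_i=0$ and hence $\dot z_i=\sum_jB_{ij}\dot y_j\ge0$. Since $z_i(0)=0$, it follows that $z_i\ge0$ at all times. Likewise, whenever $p_i<0$, we have $\dot p_i=z_i\ge0$. Since $p_i(0)\ge0$, it follows that $p_i\ge0$.

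The modified solution therefore solves (7). By uniqueness, the actual solution is nondecreasing and has $p_i,z_i\ge0$ on $\mathcal S$. On $\mathcal R$ it equals $1-e^{-\beta t}$. Lemma 1 with $u=(1-e^{-\beta t})\mathbf 1-y$ gives

$$
1-y_i=e^{-\beta t}+\sum_{j\in\mathcal S}G_{ij}z_j,\qquad i\in\mathcal S. \tag{9}
$$

Thus $y_i\le1-e^{-\beta t}$, and Lemma 2(a) applies.

Next, we bound the total import of an area $j\in\mathcal S$. Let $E=\{t:p_j(t)\le\sigma z_j(t)\}$ be the set of times at which it runs at capacity. Outside $E$ we have $z_j=M_j\dot y_j/\sigma$, so these times contribute at most $M_j/\sigma$ to $Z_j(\infty)$.

Let $U(t)=\int_{E\cap[0,t]}z_j\le Z_j(t)$. On $E$ we have $M_j\dot y_j=p_j\ge(U-D_j)_+$. Hence

$$
M_j\mu_j\ge\int_0^\infty(U-D_j)_+\dot U\,dt=\tfrac12\big(U(\infty)-D_j\big)_+^2 .
$$

Together with Lemma 2(a), this gives

$$
Z_j(\infty)\le\sqrt{2M_j\mu_j}+D_j+M_j/\sigma\le c_j. \tag{10}
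$$

By (9) and (10), the nonincreasing function $1-y_i$ is integrable. It therefore tends to zero, which proves (1.a).

Lemma 3 now applies. Integrating (9) and using (10) and (4), we obtain

$$
t\,(1-y_i(t))\le\int_0^\infty(1-y_i)\le\sqrt{\Lambda H_i}+J_i+\frac{H_i}{\sigma}+\frac1\beta .
$$

This inequality also holds on $\mathcal R$. Since $w_i\ge\underline w$ is equivalent to $1-y_i\le1/\nu$, (8) follows. Letting $\sigma,\beta\to\infty$ gives the bound on $T_{\rm mon}$.

Finally, $P_{g,i}-P_i^0=|w_0|(M_i\dot y_i+D_iy_i-Z_i)$ for every area. For $i\in\mathcal S$, (1.c) follows from (5) and (10). On $\mathcal R$ we have $z_i\le0$, and $\sum_{j\in\mathcal N}Z_j=0$. Hence $0\le-Z_i\le\sum_{j\in\mathcal S}c_j$ for $i\in\mathcal R$, which completes (1.c). ∎

**Remark 3.** Part (1.c) can be checked before the corrector is used. Any capacity intervals containing these ranges suffice, so no feasibility hypothesis along the trajectory is needed.

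### 5.2 Recovery with a Dip

**Theorem 2.** *Under Assumption 1, for every $\epsilon\in(0,1]$ the schedule (6) is an $\epsilon$-recovery with bounded outputs, and*

$$
T(\epsilon)\le2\sqrt{H\big(2+\ln(1+1/\epsilon)\big)}+J. \tag{11}
$$

*Proof:* Let $\Phi(\xi)=\int_{-\infty}^\xi\min\{1+\epsilon,\epsilon e^{a/\tau}\}\,da$. This function is convex, and $\Phi''\le\Phi'/\tau$ almost everywhere. By the definition of $m$, we have $(Lm)_i=M_i/\tau+D_i$ on $\mathcal S$. Convexity therefore gives, for all real $\xi$ and $i\in\mathcal S$,

$$
\sum_jB_{ij}\big(\Phi(\xi-m_i)-\Phi(\xi-m_j)\big)\le-\Phi'(\xi-m_i)\Big(\frac{M_i}{\tau}+D_i\Big). \tag{12}
$$

The schedule is continuous at $t=2\tau$, and its integral is

$$
x_i(t)=
\begin{cases}
\big(\Phi(-m_i)-\epsilon\tau\big)\,t^2/(4\tau^2),&t\le2\tau,\\
\Phi(t-2\tau-m_i)-\epsilon(t-\tau),&t\ge2\tau.
\end{cases}
$$

For $t<2\tau$, both $\ddot x_i$ and $\dot x_i$ are nonpositive, and $(Lx)_i\le0$ by (12) with $\xi=0$. For almost every $t>2\tau$, (12) gives

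$$
M_i\ddot x_i+D_i\dot x_i+(Lx)_i\le M_i(\Phi''-\Phi'/\tau)-\epsilon D_i\le0,
$$

where the derivatives of $\Phi$ are evaluated at $t-2\tau-m_i$. Thus (2) holds.

Also $-\epsilon\le v_i^*\le1$, and $v_i^*=1$ once $t\ge\lambda\tau+m_i$. This time is at most $2\sqrt{\lambda H}+J$. The outputs are bounded until then and constant afterwards. ∎

**Remark 4.** A small headroom can replace the dip. Adding $\epsilon\min\{t/(2\tau),1\}$ to every $v_i^*$ makes the schedule nondecreasing. It raises the left side of (2) by at most $\epsilon(M_i/(2\tau)+D_i)$. Hence (11) also bounds $T_{\rm mon}$ if $\epsilon\le K-1$ and $r_i\ge\epsilon\delta(M_i/(2\tau)+D_i)$ on $\mathcal S$.

### 5.3 A Lower Bound for Every Network

As in classical undershoot bounds [7], we evaluate a Laplace transform at a positive real point. Given an $\epsilon$-recovery of duration $T$ and $s>0$, let $u=s\int_0^\infty e^{-st}v(t)\,dt$. Definition 1 gives

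$$
(1+\epsilon)e^{-sT}-\epsilon\le u_i\le K,\qquad i\in\mathcal N. \tag{13}
$$

Multiplying (2) by $s^2e^{-st}$ and integrating by parts, with $x(0)=v(0)=0$ and $v$ bounded, gives

$$
(s^2M_i+sD_i)u_i+(Lu)_i\le sr_i/\delta,\qquad i\in\mathcal S. \tag{14}
$$

**Theorem 3.** *Every exhausted network satisfies*

$$
T(1)\ge\frac14\max\Big\{\sqrt{\frac{H}{2K-1}},\ \frac{J}{2K-1}\Big\}.
$$

*Proof:* Take a $1$-recovery of duration $T$ and set $s=1/(4T)$. By (13), $u_i\ge1/2$ for all $i$. Apply Lemma 1 to $K\mathbf 1-u$ and use (14) with $r_i=0$. For every $i\in\mathcal S$, this gives

$$
K-\tfrac12\ge K-u_i\ge\tfrac12(s^2H_i+sJ_i).
$$

Thus $s^2H\le2K-1$ and $sJ\le2K-1$. ∎

For each fixed $\epsilon\in(0,1]$, Theorems 2 and 3 show that $T(\epsilon)$ has order $\sqrt H+J$ on every exhausted network. The constants depend only on $K$ and $\epsilon$.

## 6 Case Study

We now show, on two explicit families, that the factors $\sqrt\Lambda$ in (8) and $\sqrt{\ln(1/\epsilon)}$ in (11) are necessary.

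### 6.1 Tapered Chains

For an integer $\ell\ge1$ and $q\in(0,1)$, let $\mathcal C(\ell,q)$ be the path $0,1,\dots,\ell$ with $\mathcal R=\{0\}$ and

$$
B_{k-1,k}=q^{k-1},\qquad M_k=(1-q)q^{k-1},\qquad D_k=M_k/\ell,\qquad 1\le k\le\ell .
$$

The parameters of area $0$ are arbitrary. On this path, every vector $u$ satisfies

$$
\sum_{j=k}^{\ell}(Lu)_j=q^{k-1}(u_k-u_{k-1}). \tag{15}
$$

It follows that $H_k-H_{k-1}=1-q^{\ell-k+1}$. Hence $\ell-q/(1-q)\le H\le\ell$ and $J\le1$.

**Theorem 4.** *The chains $\mathcal C(\ell,q)$ satisfy the following bounds.*

*(4.a) Suppose $0\le r_k\le\eta\delta M_k$ on $\mathcal S$. Then every $\epsilon$-recovery of duration $T$ satisfies, for all $s>0$,*

$$
(1+\epsilon)e^{-sT}\le\epsilon+\frac{\eta}{s}+K\big(1+(1-q)s^2\big)^{-\ell}. \tag{16}
$$

*In particular, the exhausted chain has $T(0)\ge\frac12\sqrt{1-q}\,(\ell\ln5-\ln K)$.*

*(4.b) For exhausted chains with fixed $q$ and fixed $\epsilon\in(0,1]$,*

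$$
\liminf_{\ell\to\infty}\frac{T(\epsilon)}{\sqrt H}\ge2\operatorname{erfc}^{-1}\Big(\frac{\epsilon}{1+\epsilon}\Big). \tag{17}
$$

*Proof:* For (4.a), let $\rho=(1+\epsilon)e^{-sT}-\epsilon-\eta/s$. We may assume $\rho>0$. By (13), the vector $\tilde u=u-(\eta/s)\mathbf 1$ satisfies $\rho\le\tilde u_k\le K$. Dropping the positive damping term from (14) gives

$$
s^2M_k\tilde u_k+(L\tilde u)_k\le0 .
$$

Sum this over the areas $k,\dots,\ell$, use (15), and keep only the first inertia term. The result is

$$
\tilde u_{k-1}\ge\big(1+(1-q)s^2\big)\tilde u_k .
$$

Iterating proves (16). The bound on $T(0)$ is the case $\epsilon=\eta=0$ and $s=2/\sqrt{1-q}$.

For (4.b), we test (2) against a derivative of the heat kernel. Fix $a>0$ and define

$$
\Gamma(\xi,\theta)=\frac{e^{-(\xi+a)^2/(4\theta)}}{\sqrt{4\pi\theta}},\qquad \Psi=-\partial_\xi\Gamma,
$$

on $\xi\ge0$, $0<\theta\le1$. Extend both by zero at $\theta=0$. Then $\Psi$ is smooth and nonnegative, and $\partial_\theta\Psi=\partial_\xi^2\Psi$. Moreover, $\Psi$ and each of its derivatives are $O(e^{-\xi})$ uniformly in $\theta$. Constants in the rest of this proof depend only on $a$, $q$ and $K$.

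Let $\psi_k(t)=\Psi(t/\sqrt\ell,k/\ell)$, so that $\psi_0=0$. Multiply the $k$th inequality in (2) by $\psi_k/M_k$, integrate over time, and sum. Two integrations by parts give

$$
\sum_{k=0}^{\ell}\int_0^\infty(\ddot\psi_k+e_k)x_k\,dt+\frac1\ell\sum_{k=1}^{\ell}\int_0^\infty\psi_kv_k\,dt\le0, \tag{18}
$$

where

$$
(1-q)e_k=
\begin{cases}
-\psi_1,&k=0,\\
(1+q)\psi_k-\psi_{k+1}-q\psi_{k-1},&0<k<\ell,\\
\psi_\ell-q\psi_{\ell-1},&k=\ell.
\end{cases}
$$

Taylor's formula in $\theta$ and the heat equation imply

$$
\ddot\psi_k+e_k=
\begin{cases}
O(\ell^{-1}e^{-t/\sqrt\ell}),&k=0,\\
O(\ell^{-2}e^{-t/\sqrt\ell}),&0<k<\ell,\\
\psi_\ell+O(\ell^{-1}e^{-t/\sqrt\ell}),&k=\ell.
\end{cases}
$$

We have $|v_k|\le K$, $|x_k|\le Kt$ and $\int_0^\infty te^{-t/\sqrt\ell}dt=\ell$. The error terms therefore contribute $O(1)$ to (18), and the damping sum is $O(\sqrt\ell)$. Hence $\int_0^\infty\psi_\ell x_\ell\,dt\le O(\sqrt\ell)$.

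On the other hand, one more integration by parts and Definition 1 give

$$
\int_0^\infty\psi_\ell x_\ell\,dt
=\sqrt\ell\int_0^\infty\Gamma(t/\sqrt\ell,1)\,v_\ell\,dt
\ge\frac\ell2\Big[(1+\epsilon)\operatorname{erfc}\Big(\frac{T/\sqrt\ell+a}{2}\Big)-\epsilon\Big].
$$

Divide by $\ell$, let $\ell\to\infty$, and then let $a\to0$. Since $H/\ell\to1$, this proves (17). ∎

**Remark 5.** As $\epsilon\to0$, the right side of (17) is asymptotic to $2\sqrt{\ln(1/\epsilon)}$. The leading constant 2 in (11) is therefore optimal. For small $q$ and large $\ell$, Theorems 1 and 4 also place $T_{\rm mon}$ between $0.8\,\ell$ and $\nu(\ell+1)$ on the exhausted chain.

**Remark 6.** By (16), a lower bound on $T(0)$ that is linear in $\ell$ persists when the headroom is positive but exponentially small in $\ell$. In particular, it then applies to every tuning of the controller in [2] that respects the capacity limits and recovers monotonically.

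### 6.2 Trees of Identical Areas

Consider the complete binary tree of depth $\ell$, which has $N=2^{\ell+1}-1$ areas. Give every area $M_i=1$ and $D_i=1/\ell$, and every line unit weight. Let the leaves be supporting and all other areas exhausted.

Average a recovery over the areas at distance $k$ from the leaves. The averages satisfy

$$
\ddot x_k+\dot x_k/\ell+2(x_k-x_{k-1})+(x_k-x_{k+1})\le0,
$$

with the last term absent at the root. This is constraint (2) for $\mathcal C(\ell,1/2)$, divided by $M_k$. Conversely, every recovery of that chain lifts to the tree. The two networks thus have the same $T(\epsilon)$, and by symmetry the same $H$ and $J$. Theorems 2 and 4 give

$$
T(0)\ge\frac{\ell\ln5-\ln K}{2\sqrt2},\qquad
T(\epsilon)\le2\sqrt{\ell\big(2+\ln(1+1/\epsilon)\big)}+1. \tag{19}
$$

Monotone recovery therefore takes time of order at least $\log N$. Any fixed positive dip allows time of order $\sqrt{\log N}$.

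**Remark 7.** The fast schedule needs little power on this tree. We have $|\dot v_i^*|\le2/\tau$, and adjacent areas satisfy $|x_i-x_j|\le2|m_i-m_j|\le2/\tau+2/\ell$. Hence $|P_{g,i}-P_i^0|\le\delta(8/\tau+7/\ell)$ in every area, which tends to zero as $\ell\to\infty$ for fixed $\epsilon$. The lower bound in (19) holds even with unlimited power at the leaves.

### 6.3 The Cost of Monotonicity

**Theorem 5.** *Fix $w_0$ and the band. For $\bar n\ge1$, $\bar\kappa\ge1$ and $\epsilon\in[0,1]$, put*

$$
\ell=\big\lfloor\min\{\bar n,\ \log_2(1+\bar\kappa),\ \log_2(1+1/\epsilon)\}\big\rfloor,
$$

*with the last entry omitted when $\epsilon=0$. Over all exhausted networks with $n\le\bar n$ and $\kappa\le\bar\kappa$,*

$$
\sup\frac{T(\epsilon)}{T(1)}=\Theta(\sqrt\ell). \tag{20}
$$

*For $\epsilon=0$, the same holds with $T_{\rm mon}$ in the numerator, and the corrector (5) attains the upper bound whenever $\sigma\ge\sqrt H$ and $\beta\ge1/\sqrt H$. Over exhausted networks of at most $N\ge3$ areas with equal inertia and equal damping, $\sup T_{\rm mon}/T(1)=\Theta(\sqrt{\log N})$.*

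*Proof:* Theorem 3 gives $\sqrt H+J=O(T(1))$. Theorem 1 then gives $T(\epsilon)\le T_{\rm mon}=O(\sqrt\Lambda\,T(1))$. For $\epsilon>0$, Theorem 2 gives $T(\epsilon)=O(\sqrt\lambda\,T(1))$. Since $\min\{\Lambda,\lambda\}=O(\ell)$, with $\lambda=\infty$ when $\epsilon=0$, the upper bounds follow. With the stated gains, the right side of (8) is at most $\nu((\sqrt\Lambda+2)\sqrt H+J)$, which has the same order.

For the lower bound, take the exhausted chain $\mathcal C(\ell,1/2)$. It has $n=\ell\le\bar n$ and $\kappa=2^\ell-1\le\bar\kappa$. Moreover, $\epsilon/(1+\epsilon)\le2^{-\ell}$. Inequality (16) with $\eta=0$ and $s=\sqrt2$ gives

$$
T(\epsilon)\ge\frac{\ell\ln2-\ln(1+K)}{\sqrt2},
$$

whereas (11) gives $T(1)\le5\sqrt\ell$. This proves the lower bound when $\ell\ge2\log_2(1+K)$. For smaller $\ell$, use $T(\epsilon)\ge T(1)$.

For identical areas, $\kappa=n\le N$ gives the upper bound, and (19) gives the lower bound. ∎

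**Remark 8.** The separation is asymptotic. For $K=3$ and $\epsilon=0.1$, the two bounds in (19) separate only when $\ell$ is about 60. For networks of realistic size, the useful conclusions are the explicit bound (8) and the slow growth of the cost of monotonicity.

## 7 Conclusion

This paper has bounded the frequency re-entry time left open in [2], for linearized networks that start from a common under-frequency and in which only the upper limits of the limited areas bind. When those areas are exhausted, monotone recovery can be slower than recovery with a dip of fixed relative depth by a factor of order $\sqrt{\min\{n,\log(1+\kappa)\}}$, and by no more. A closed-form distributed corrector attains this order. Binding limits in the supporting areas, turbine dynamics and nonlinear power flows have not been treated.

## References

[1] Y. Zhang and J. Cortés. Distributed transient frequency control for power networks with stability and performance guarantees. *Automatica*, 105:274–285, 2019.

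[2] X. Mo and T. Liu. Distributed frequency control for multi-area power systems considering transient frequency safety. arXiv:2509.07345, 2025.

[3] Z. Wang, F. Liu, S. H. Low, C. Zhao, and S. Mei. Distributed frequency control with operational constraints, part I: Per-node power balance. *IEEE Trans. Smart Grid*, 10(1):40–52, 2019.

[4] Y. Chen, J. Anderson, K. Kalsi, A. D. Ames, and S. H. Low. Safety-critical control synthesis for network systems with control barrier functions and assume-guarantee contracts. arXiv:1911.03452, 2019.

[5] D. Ajeyemi and E. Dall'Anese. Decentralized control barrier function filters for frequency containment with inverters. arXiv:2611.34558, 2026.

[6] D. Pighin and E. Zuazua. Controllability under positivity constraints of multi-d wave equations. arXiv:1804.02151, 2018.

[7] K. Lau, R. H. Middleton, and J. H. Braslavsky. Undershoot and settling time tradeoffs for nonminimum phase systems. *IEEE Trans. Autom. Control*, 48(8):1389–1393, 2003.

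[8] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[9] M. Keller, Y. Pinchover, and F. Pogorzelski. Optimal Hardy inequalities for Schrödinger operators on graphs. *Commun. Math. Phys.*, 358:767–790, 2018.

[10] W. van Saarloos. Front propagation into unstable states. *Phys. Rep.*, 386:29–222, 2003.
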